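\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Explaining Snapshots from a Single Seed:\\ A Short Hardness Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \textsc{Snapshot} problem asks whether a deterministic threshold diffusion started from at most $k$ nodes can pass through a given set of active nodes. Askalidis, Berry and Subramanian showed that when agents respond one at a time and may deactivate, the problem is {\sf NP}-hard already for $k=1$. We give a short, self-contained proof by a direct reduction from \textsc{Vertex Cover}. It rests on one observation: when a node adjacent to all others deactivates, its threshold bounds the number of active nodes in the entire network. This removes the need for their structural lemmas and for any analysis of where the diffusion started. Separately, we recover their hardness results for unbounded $k$ from known results on \textsc{Target Set}, with one reduction for all four of their dynamics.
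\end{abstract}

\section{Introduction}\label{intro}

Threshold models describe how a technology spreads among agents who benefit from coordinating with their neighbors. Each agent wants to adopt, or be \textit{active}, exactly when enough of her neighbors are. The best-known algorithmic questions about these models ask which agents should be seeded to make the diffusion large. Askalidis, Berry and Subramanian \cite{abs} posed an inverse question, the \textsc{Snapshot} problem: could an observed set of adopters have arisen from at most $k$ seeds?

They consider four dynamics, according to whether agents respond simultaneously or sequentially, and whether or not seeds are committed to staying active. All four resulting problems are {\sf NP}-hard when $k$ is part of the input. Their main result singles out sequential dynamics with uncommitted seeds, where the problem is {\sf NP}-hard even for $k=1$ \cite[Theorem 4]{abs}.

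In this note we give a simpler proof of that result, with no change in its statement. The proof in \cite{abs}, the only earlier one we know of, reduces from \textsc{Target Set}. It attaches a gadget of threshold-one nodes to every node, joins a new node to one designated node in each gadget, and asks for the snapshot that omits only the new node. The new node's threshold is one more than the \textsc{Target Set} budget. We keep this outline: the omitted node and the threshold-one gadgets are their ideas.

The difficulty in their proof is the converse direction. The omitted node sees only the designated nodes, so one has to account for how the rest of the network became active. They split into cases according to the seed, move the seed by an exchange argument, and invoke their Clearing Lemma, which is proved by repeatedly deleting moves from an arbitrary sequence of responses. We instead join the omitted node to \textit{every} other node. Its last deactivation then certifies that few nodes are active anywhere, and everything that happened earlier can be ignored. A vertex cover can be read off from the nodes active at that moment. The whole argument consists of Lemma \ref{last} and the proof of Theorem \ref{main}, and its only outside ingredient is the {\sf NP}-hardness of \textsc{Vertex Cover} \cite{karp}.

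One line of related work concerns the choice of seeds, and goes back to Kempe et al.\ \cite{kempe}. Chen \cite{chen} proved strong inapproximability for \textsc{Target Set}, and noted that it becomes \textsc{Vertex Cover} when thresholds equal degrees; we use the same choice of thresholds. Cordasco et al.\ \cite{partial,links} use threshold-one gadgets like those of \cite{abs} to prove hardness of seeding with partial incentives or with links from an outside influencer. As they do, we map each active gadget node to the node that owns the gadget. The idea that a group whose members depend on one another blocks a diffusion is also standard; see Morris \cite{morris}.

A second line concerns reconstructing the past of a diffusion. Shah and Zaman \cite{shah} and Lappas et al.\ \cite{lappas} look for its sources in stochastic models. For deterministic thresholds with simultaneous responses, Adam et al.\ \cite{adam} show that deciding whether a state has a predecessor is {\sf NP}-complete.

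\section{Model}\label{model}

We use the model of \cite{abs}. An instance $(G,S,\vec t,k)$ consists of an undirected graph $G$, a \textit{snapshot} $S\subseteq V(G)$, a non-negative integer \textit{threshold} $t_v$ for each node $v$, and a positive integer \textit{budget} $k$. At time $0$ the active nodes form a \textit{seed set} of size at most $k$. A node $v$ that is called to \textit{best respond} becomes or stays active if at least $t_v$ of its neighbors are active, and otherwise becomes or stays inactive.

Under \textit{sequential} dynamics one node is called at each step, in any order and with repetitions allowed. Under \textit{simultaneous} dynamics all nodes are called at each step. In the \textit{monotone} version of either, the seeds stay active forever. A \textit{run} is a seed set followed by finitely many steps, and $S$ is \textit{feasible} if some run ends with exactly $S$ active. The snapshot need not be stable under further responses. Deciding feasibility gives the problems \textsc{Sequential Snapshot} and \textsc{Simultaneous Snapshot} and their two \textsc{Monotone} versions. Dynamics are non-monotone unless we say otherwise.

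\begin{example}
Take a star whose center $h$ has threshold $3$ and whose leaves $x,y,z$ have threshold $1$, and let $k=1$. The snapshot $\{x,y\}$ is feasible under sequential dynamics: seed $h$, then call $x$, $y$ and $h$. Had we also called $z$ before $h$, the center would have stayed active. Thus a seed that has to deactivate can make several choices, and its threshold limits how many.
\end{example}

\section{Structural Results}\label{structural}

We need a single fact about sequential runs.

\begin{lemma}\label{last}
Let $h$ be adjacent to all other nodes, and let $t_h>k$. Every sequential run that has at most $k$ seeds and ends with $h$ inactive has a time $\tau$ such that fewer than $t_h$ nodes are active at time $\tau$, and $h$ is inactive from time $\tau$ on.
\end{lemma}
\begin{proof}
Let $\tau$ be the earliest time from which $h$ is inactive until the end of the run. If $\tau=0$, at most $k<t_h$ nodes are active. Otherwise step $\tau$ is the deactivation of $h$, so fewer than $t_h$ of its neighbors are active, and every other node is its neighbor.
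\end{proof}

The next example shows that the adjacency assumption cannot be dropped.

\begin{example}
Take a path $h,x_1,\ldots,x_m$ with $m\geq2$, where $t_h=2$ and all other thresholds are $1$. Seed $h$ and call $x_1,\ldots,x_m,h$. In this run $h$ is inactive only at the last time, when $m\geq t_h$ nodes are active.
\end{example}

\section{Hardness}\label{hardness}

The \textsc{Vertex Cover} problem asks, for a graph $G$ and an integer $b\geq1$, whether some set of at most $b$ nodes meets every edge. It is {\sf NP}-hard \cite{karp}, and we may assume that $G$ has no isolated nodes.

\begin{theorem}\label{main}
\textsc{Sequential Snapshot} is {\sf NP}-hard even when $k=1$.
\end{theorem}
\begin{proof}
Let $(G,b)$ be an instance of \textsc{Vertex Cover}, and let $d(v)\geq1$ be the degree of $v$ in $G$. We extend $G$ to a graph $G'$ in polynomial time.
\begin{itemize}
\item Give each $v\in V(G)$ threshold $d(v)$. Add $d(v)$ new nodes of threshold $1$, the \textit{helpers} of $v$, and make $v$ and its helpers a clique $B_v$.
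\item Add a node $h$ of threshold $b+1$, adjacent to all other nodes.
\end{itemize}
Let $S=V(G')\setminus\{h\}$ and $k=1$. We show that $G$ has a vertex cover of size at most $b$ if and only if $S$ is feasible.

$(\Rightarrow)$ Let $C$ be such a cover. Seed $h$ and activate one helper of each $v\in C$. Call $h$, which has only $|C|\leq b$ active neighbors and so deactivates. For each $v\in C$, activate the remaining helpers of $v$, and then $v$, which now has $d(v)$ active helpers. Finally, each $v\in V(G)\setminus C$ has all its $d(v)$ neighbors in $G$ inside $C$, so we can activate $v$ and then its helpers. The active set is now $S$.

$(\Leftarrow)$ Take a run that ends in $S$, and let $\tau$ be the time given by Lemma \ref{last}. Put
\[
C=\{v\in V(G): B_v \text{ contains an active node at time }\tau\}.
\]
The cliques are disjoint, so $|C|\leq b$. Suppose that $C$ misses an edge $uv$ of $G$. Then $B_u\cup B_v$ is entirely inactive at time $\tau$ and entirely active at the end. Consider the first of its nodes to activate after time $\tau$. Just before that step, $B_u\cup B_v\cup\{h\}$ is entirely inactive. So the helpers of $u$ and $v$ have no active neighbors, $u$ has at most $d(u)-1$, and $v$ has at most $d(v)-1$. None of these nodes can activate, a contradiction. Hence $C$ is a vertex cover.
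\end{proof}

The same proof works for every fixed $k\geq1$. Lemma \ref{last} applies whenever $b\geq k$, and \textsc{Vertex Cover} instances with $b<k$ can be solved in polynomial time. It also works if the seed is prescribed in the input, since the forward direction always seeds $h$.

\medskip
Theorem \ref{main} is now fully proved. For completeness, we show that the cliques alone, without $h$, also give the other hardness results of \cite[Theorems 1--3]{abs}. Like the original proofs, this part starts from known results on \textsc{Target Set}.

A set $A\subseteq V(G)$ is a \textit{target set} if the nodes outside $A$ can be ordered so that each such node $v$ has at least $t_v$ neighbors that lie in $A$ or precede $v$. Deciding whether there is a target set of size at most $k$ is {\sf W[2]}-hard with parameter $k$ \cite{nichterlein}. When all thresholds are at most $2$, it is still {\sf NP}-hard, and the minimum size in an $n$-node graph cannot be approximated in polynomial time within $O(2^{\log^{1-\epsilon}n})$ for any fixed $\epsilon>0$, unless ${\sf NP}\subseteq{\sf DTIME}(n^{\mathrm{polylog}(n)})$ \cite{chen}.

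\begin{theorem}\label{others}
Under each of the four dynamics, with $k$ part of the input, the following hold.
\begin{enumerate}
\item[(a)] \textsc{Snapshot} is {\sf W[2]}-hard with parameter $k$.
\item[(b)] \textsc{Snapshot} is {\sf NP}-hard even when all thresholds are at most $2$.
\item[(c)] Even when all thresholds are at most $2$, the minimum size of a seed set that produces the snapshot cannot be approximated in polynomial time within $O(2^{\log^{1-\epsilon}n})$ for any fixed $\epsilon>0$, unless ${\sf NP}\subseteq{\sf DTIME}(n^{\mathrm{polylog}(n)})$.
\end{enumerate}
\end{theorem}

Given $(G,\vec t)$ with $n$ nodes, we may assume that all $t_v\leq n$. Form $G^+$ by adding $t_v+3$ helpers of threshold $1$ for each node $v$, again making $v$ and its helpers a clique $B_v$. If all $t_v\leq2$, then $G^+$ has at most $6n$ nodes and all its thresholds are at most $2$. Theorem \ref{others} therefore follows from the quoted results and the next lemma.

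\begin{lemma}\label{transfer}
Under each of the four dynamics, $G$ has a target set of size at most $k$ if and only if the snapshot $V(G^+)$ is feasible in $G^+$ with budget $k$.
\end{lemma}
\begin{proof}
$(\Rightarrow)$ Let $A$ be a target set of size at most $k$, and seed one helper of each $v\in A$.

Under either sequential dynamics, activate the remaining helpers of each $v\in A$ and then $v$. Then go through $V(G)\setminus A$ in the order given by the definition of a target set, activating each node and then its helpers. No seed is ever called.

Under either simultaneous dynamics, suppose that some node of $B_v$ is active at time $\tau$. Then at least $t_v+2$ helpers of $v$ are active at time $\tau+1$, so all of $B_v$ is active at time $\tau+2$ and at every later time. This applies to each $v\in A$. By induction along the same order, every other $v\in V(G)$ eventually has $t_v$ permanently active neighbors, so it applies to $v$ as well.

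$(\Leftarrow)$ Take a run ending in $V(G^+)$, and let $A$ be the set of $v\in V(G)$ such that $B_v$ contains a seed. Then $|A|\leq k$. For $v\notin A$, let $\tau_v\geq1$ be the first time at which $B_v$ contains an active node. This node is not a helper, since helpers have no neighbors outside $B_v$. So it is $v$, and $v$ had at least $t_v$ active neighbors in $G$ at time $\tau_v-1$. Each such neighbor $u$ lies in $A$ or has $\tau_u<\tau_v$. Ordering $V(G)\setminus A$ by $\tau_v$ shows that $A$ is a target set.
\end{proof}

\section{Conclusions and Open Problems}\label{conclusions}

We gave a direct reduction from \textsc{Vertex Cover} to \textsc{Sequential Snapshot} with one seed. A node that sees the whole network and has to end inactive forces every run through a state with few active nodes, and the rest of the run shows that this state marks a vertex cover.

As in \cite{abs}, the omitted node has unbounded degree and threshold, so the argument gives no single-seed hardness when either is bounded. Our reductions also do not address the question, raised in \cite{abs}, of the complexity of \textsc{Monotone Simultaneous Snapshot} on complete graphs.

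\end{document}
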